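# Adversarial Softmax Approximation with a Frozen Generator: Tight Bounds Along Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial negative sampling (Bamler & Mandt, 2020) draws negative labels from a generator that is fitted once and then frozen. Its optimality theorem concerns the end point of training, but the hard negatives change along the way. We determine how much a frozen generator must lose against one that is updated at every step. Our setting is linear softmax regression with $C$ classes and features of norm at most one, trained by gradient descent from zero with step size at most one. We study the second moment of the importance weights, which governs the gradient variance and equals one under continual updates. We show that (i) on every data set, some frozen generator keeps this moment at $O(\log^2 C)$ for all iterates, and $R$ generators keep it at $O(1+R^{-1}\log^2 C)$; (ii) over polynomially many steps, one generator achieves $O(\log C)$, whereas the data distribution can incur $\Omega(C)$ even when mixed with uniform noise; (iii) some frozen generator keeps the signal that Bamler and Mandt maximize at $\Omega(\log\log C/\log C)$ throughout training. For $C$ a power of two, we construct data sets that match each guarantee up to a constant factor. Our generators depend on the training trajectory, so the guarantees are existence results.

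## 1 Introduction

When a classifier has hundreds of thousands of classes, one usually replaces the sum over classes in the softmax gradient by a few sampled labels. Bamler & Mandt (2020) draw these labels from an auxiliary model, or generator. They prove that, in the nonparametric limit and at the minimum of the loss, the best generator is the conditional data distribution $p_{\mathcal D}(y|x)$. Unlike in a generative adversarial network, their generator stays fixed while the classifier is trained.

This suggests an obvious improvement. Training spends much of its time far from the minimum, and the labels that the classifier confuses early on need not be those that it confuses later. Many later systems therefore rebuild their sampler repeatedly, at considerable expense (Xiong et al., 2021; Monath et al., 2023; Mehta et al., 2024). How much can such updates gain over the best frozen generator?

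For an arbitrary sequence of classifiers, they can gain a factor of $C$ in variance, because every label can take a turn at being the hard one. In this paper, we show that for gradient descent on a linear softmax model, started at zero with a stable step size, the largest possible factor is $\Theta(\log^2 C)$. The upper bound does not depend on the number of data points, the feature dimension, the conditioning, or the length of the run.

The reason is that gradient descent pays for each change in its predictions with a decrease in loss, and it has only $\ln C$ to spend. The second logarithm arises because the spending can be uneven. A fraction $2^{-k}$ of the data can pass through $2^k$ times as many hard labels, and this can happen on logarithmically many scales $k$ at once.

Our contributions, all in the setting just described, are organized as follows:

1. We extend the optimality criterion of Bamler and Mandt from the minimum of the loss to the whole softmax training trajectory (Section 2).
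2. We give a general method for building data sets on which gradient descent passes through prescribed predictions (Section 3).
3. We determine, up to constants, the worst-case variance and signal of the best frozen generator, and the trade-off between variance and the number of generators (Section 4). The lower bounds take $C$ to be a power of two. The $\log^2 C$ example needs a superpolynomially long run, and we prove that this is unavoidable.

Section 5 covers earlier work, and Section 6 concludes.

## 2 Softmax Approximation Away from the Optimum

### 2.1 Signal and Variance of a Generator

**Softmax Training (Notation).** A data set $\mathcal D$ is a list of $N$ pairs $(x,y)$, possibly with repetitions. Here $x\in\mathbb R^K$, $\|x\|\le1$, and $y$ is one of $C\ge4$ labels. The parameters $\theta\in\mathbb R^{C\times K}$ have rows $w_y$, and $p_\theta(y|x)\propto e^{w_y^\top x}$. Biases can be included through a constant feature. Let $\ell(\theta)$ be the average of $-\ln p_\theta(y|x)$ over $\mathcal D$. Throughout the paper,

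$$\theta_0=0,\qquad \theta_{t+1}=\theta_t-\rho\,\nabla\ell(\theta_t),\qquad 0<\rho\le1. \tag{1}$$

We write $p_t=p_{\theta_t}$, $\ell_t=\ell(\theta_t)$, $g_t=\nabla\ell(\theta_t)$, and $L=\ln C=\ell_0$. The symbol $\mathbb E_x$ averages over the data points, and matrices carry the Frobenius norm. A *generator* is any conditional distribution $q(y|x)$. It may depend on $\mathcal D$ and $\rho$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

**Signal.** Negative sampling with scores $\xi_y$ and sigmoid $\sigma$ has the expected loss $-\sum_y[p_{\mathcal D}\ln\sigma(\xi_y)+q\ln\sigma(-\xi_y)]$ at a given $x$. After the bias removal of Bamler and Mandt, the scores $\xi_y=\ln(p_t/q)$ represent the classifier $p_t$. At these scores, the derivative of the loss in $\xi_y$ is

$$\frac{q(y|x)}{p_t(y|x)+q(y|x)}\,\big(p_t(y|x)-p_{\mathcal D}(y|x)\big).$$

This is the softmax derivative times a damping factor. The part of the model term that survives the damping is

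$$A_t(q)=\mathbb E_x\sum_y\frac{p_t(y|x)\,q(y|x)}{p_t(y|x)+q(y|x)}\le\frac12, \tag{2}$$

with equality for $q=p_t$. We call $A_t$ the *signal*.

If $p_t=p_{\mathcal D}$, the summands are the quantities $\alpha_{x,y}$ in Theorem 2 of Bamler & Mandt (2020). Their proof shows that their signal-to-noise ratio is proportional to $1/(C-2A_t)$ and then maximizes $A_t$. Since that ratio varies by a factor of at most $C/(C-1)$ across generators, we study $A_t$ directly.

**Variance.** One can avoid the damping by importance weighting. Draw $(x,y)$ from $\mathcal D$ and $y'$ from $q(\cdot|x)$, and let $e_y$ denote a standard basis vector. If $q>0$, then

$$\hat g=\Big(\frac{p_t(y'|x)}{q(y'|x)}\,e_{y'}-e_y\Big)x^\top \tag{3}$$

is an unbiased estimate of $g_t$. To isolate the effect of the generator, we treat the normalization of $p_t$ as known. The second moment of the weight is

$$V_t(q)=\mathbb E_x\sum_y\frac{p_t(y|x)^2}{q(y|x)}\in[1,\infty], \tag{4}$$

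and $V_t(p_t)=1$. Expanding the square gives

$$\mathbb E\|\hat g\|^2=\mathbb E_{(x,y)}\Big[\|x\|^2\Big(\sum_{y'}\frac{p_t(y'|x)^2}{q(y'|x)}-2p_t(y|x)+1\Big)\Big]\le V_t(q)+1.$$

Since $\|g_t\|^2\le2$, we also have $\operatorname{Tr}\operatorname{Cov}[\hat g]\ge V_t(q)-3$ whenever all features have unit norm. This holds in all our lower bounds. We therefore call $V_t$ the *variance factor*.

### 2.2 How Far the Predictions Can Move

The loss is convex and its Hessian is at most the identity. We use three standard facts about such functions and the iteration in Eq. 1 (see, e.g., Nesterov, 2004):

- **(F1)** $\ell_t-\ell_{t+1}\ge\frac\rho2\|g_t\|^2$.
- **(F2)** $\langle\nabla\ell(\theta)-\nabla\ell(\theta'),\theta-\theta'\rangle\ge\|\nabla\ell(\theta)-\nabla\ell(\theta')\|^2$. In particular, a gradient step is nonexpansive.
- **(F3)** $\ell_t\le\ell(\theta)+\|\theta\|^2/(2\rho t)$ for every $\theta$ and every $t\ge1$.

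**Lemma 1.** *For $s\le t$,*

$$\mathbb E_x\mathrm{KL}(p_t\|p_s)\le3(\ell_s-\ell_t). \tag{5}$$

*Moreover, $J_t=\mathbb E_x[\mathrm{KL}(p_t\|p_{t+1})+\mathrm{KL}(p_{t+1}\|p_t)]$ satisfies $\sum_{t\ge0}(t+1)J_t\le2L$.*

*Proof.* The scores are linear in $\theta$, so for all $s$ and $t$,

$$\mathbb E_x\mathrm{KL}(p_t\|p_s)=\ell_s-\ell_t-\langle g_t,\theta_s-\theta_t\rangle.$$

Hence $J_t=\langle g_{t+1}-g_t,\theta_{t+1}-\theta_t\rangle$. By (F2) and $\rho\le1$,

$$\|g_t\|^2-\|g_{t+1}\|^2=2J_t/\rho-\|g_{t+1}-g_t\|^2\ge J_t/\rho\ge0.$$

Thus the gradient norm is nonincreasing. With (F1), this gives

$$|\langle g_t,\theta_s-\theta_t\rangle|\le\rho\sum_{s\le k<t}\|g_k\|^2\le2(\ell_s-\ell_t),$$

which proves Eq. 5. Summation by parts gives $\sum_t(t+1)J_t\le\rho\sum_t\|g_t\|^2\le2L$. ∎

## 3 Construction of Data Sets with Prescribed Trajectories

This section provides the tools for our lower bounds. We assume $C=2^m$.

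**Tied Problems.** It is easier to design examples in which the labels share their parameters. A *tied problem* consists of a finite list of context–label pairs $(c,y)$ and features $\phi(c,y)\in\mathbb R^n$ such that, for each context,

$$\sum_y\phi(c,y)=0,\qquad \sum_y\|\phi(c,y)\|^2\le1.$$

The scores are $\vartheta^\top\phi(c,y)$. Let $\tilde p_t(y|c)$ be the predictions of gradient descent on the average softmax loss, started at zero with step size $\rho/(C-1)$. The Hessian is again at most the identity.

**Lemma 2.** *Every tied problem is reproduced by a data set with unit-norm features, in the following sense. Each data point $x$ has a context $c$ and a permutation $\psi$ of the labels such that $p_t(\psi(y)|x)=\tilde p_t(y|c)$ for all $t$ and $y$. The contexts keep their frequencies.*

*Proof.* Identify the labels with the field of $C$ elements. Its invertible affine maps $\psi$ act transitively on ordered pairs of distinct labels. For each listed pair $(c,y)$ and each $\psi$, create a data point with label $\psi(y)$ and coordinates $x_{k,z}=\phi_k(c,\psi^{-1}(z))$. Then $\|x\|\le1$.

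Split $\theta$ into $C\times C$ blocks $W_1,\dots,W_n$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/C$. We claim that $W_k=\vartheta_k\Pi$ at every step. This holds initially. If it holds at step $t$, then the scores are the tied scores permuted by $\psi$, because the features are centered. The gradient in $W_k$ is then the average of

$$P_\psi\, v\,\phi_k(c,\cdot)^\top P_\psi^\top,\qquad v=\tilde p_t(\cdot|c)-e_y,$$

where $P_\psi$ is the permutation matrix. The average over $\psi$ has constant diagonal entries and constant off-diagonal entries. It annihilates $\mathbf 1$ and has trace $v^\top\phi_k(c,\cdot)$. It therefore equals $v^\top\phi_k(c,\cdot)\,\Pi/(C-1)$. The average of $v^\top\phi_k(c,\cdot)$ over the list is the $k$th component of the tied gradient, which completes the induction.

Finally, replace each data point by two copies with an extra coordinate $\pm\sqrt{1-\|x\|^2}$. Their gradients in this coordinate cancel, so its weights remain zero. ∎

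**Prescribing the Predictions.** Let $\mu$ be a distribution with full support on a finite set of contexts. For tables $a(c,y)$ and $b(c,y)$, write $\langle a,b\rangle=\mathbb E_{c\sim\mu}\sum_ya(c,y)b(c,y)$. Consider score tables $s_0=0,s_1,\dots,s_n$ with softmax distributions $\pi_0,\dots,\pi_n$. Define

$$M_{ij}=\langle s_i-s_{i-1},\,\pi_j-\pi_{j-1}\rangle,\qquad \Lambda=\sum_{1\le i<j\le n}|M_{ij}|. \tag{6}$$

The next lemma shows that any sequence with $\Lambda=O(L)$ occurs on a constant fraction of some data set.

**Lemma 3.** *Let $\lambda=1/(1+6\Lambda/L)$. For every $\rho\in(0,1]$, there are a tied problem and times $t_1<\dots<t_n$ such that each context $c$ of $\mu$ has frequency at least $\lambda\mu(c)/2$ and satisfies $\tilde p_{t_j}(y|c)\ge\pi_j(y|c)/2$ for all $j$ and $y$.*

*Proof.* *Step 1: making the increments orthogonal.* For each $i<j$ with $M_{ij}\ne0$, we add a context. View its labels as strings of $m$ bits. At stage $k$, give label $y$ the score $a_k|y|$, where $|y|$ counts the ones and

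$$a_k=\begin{cases}0&k<i,\\ \ln2& i\le k<j,\\ 0&k\ge j\text{ and }M_{ij}>0,\\ \ln5&k\ge j\text{ and }M_{ij}<0.\end{cases}$$

The bits are independent with mean $\sigma(a_k)\in\{\frac12,\frac23,\frac56\}$. The context changes only at stages $i$ and $j$, so it affects only the $(i,j)$ term of Eq. 6. Per unit weight, it contributes $-\operatorname{sign}(M_{ij})\,m\ln2/6=-\operatorname{sign}(M_{ij})L/6$.

Give this context weight $6|M_{ij}|/L$, and multiply all weights by $\lambda$ so that they sum to one. In the enlarged system, $M_{ij}=0$ for all $i<j$.

*Step 2: separating the time scales.* Center the score tables in $y$, which changes neither $\pi_j$ nor $M_{ij}$. Set $\phi_i=\varepsilon^i(s_i-s_{i-1})$. These features meet the norm constraint for small $\varepsilon$. For now, let the labels have the exact distribution $\pi_n$. The loss of a score table $v$ is then

$$\mathcal L(v)=\mathbb E_c\ln\sum_ye^{v(c,y)}-\langle v,\pi_n\rangle.$$

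Let $U_j$ be the span of $\phi_1,\dots,\phi_j$, which contains $s_j$. By Step 1, $\langle v,\pi_n-\pi_j\rangle=0$ on $U_j$. Therefore

$$\mathcal L(v)-\mathcal L(s_j)=\mathbb E_c\mathrm{KL}\big(\pi_j\,\|\operatorname{softmax}(v)\big)\qquad\text{for }v\in U_j. \tag{7}$$

Take $t_j=\lceil\varepsilon^{-2j-1}\rceil$. In the rest of this step, constants may depend on everything except $\varepsilon$. The parameter $(\varepsilon^{-1},\dots,\varepsilon^{-j},0,\dots,0)$ produces $s_j$. By (F3), the loss at time $t_j$ is thus at most $\mathcal L(s_j)+O(\varepsilon)$.

The $i$th partial derivative of the loss is $O(\varepsilon^i)$ everywhere. Each coordinate $i>j$ therefore contributes $O(t_j\varepsilon^{2i})=O(\varepsilon)$ to the scores at time $t_j$. These scores are thus within $O(\varepsilon)$ of some $v\in U_j$. Since $\mathcal L$ is $2$-Lipschitz in the maximum norm, the left side of Eq. 7 is $O(\varepsilon)$. Hence $\tilde p_{t_j}\to\pi_j$ as $\varepsilon\to0$.

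*Step 3: passing to a finite list.* Fix $\varepsilon$ so small that $\tilde p_{t_j}\ge\frac34\pi_j$ for all $j$. The first $t_n$ iterates depend continuously on the joint distribution of $(c,y)$. Replace this distribution by a sufficiently close rational one, and represent it by a list with repetitions. ∎

## 4 Theoretical Limits of a Frozen Generator

Theorem 1 treats runs of bounded length, and Theorem 2 treats the signal. Theorem 3, our main result, treats the variance over the entire trajectory. All three refer to the iteration in Eq. 1, with any $\rho\in(0,1]$.

**Theorem 1.**

*(a) For every data set and every $T\ge1$, the generator $q(y|x)\propto\max_{t\le T}p_t(y|x)$ satisfies*

$$\max_{t\le T}V_t(q)\le1+\sqrt{\tfrac12\ln C\,(1+\ln T)}.$$

*(b) If $C$ is a power of two and $T\ge2C^4/\rho$, there is a data set on which every generator has $\max_{t\le T}V_t(q)\ge(\log_2C)/484$. On this data set, every mixture of $p_{\mathcal D}$ and the uniform distribution has $\max_{t\le T}V_t(q)\ge C/484$.*

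*Proof.* (a) Let $S(x)=\sum_y\max_{t\le T}p_t(y|x)$. Then $p_t/q\le S(x)$, so $V_t(q)\le\mathbb E_xS(x)$. Bounding each maximum by the initial value plus all later increases gives $S(x)\le1+\sum_{t<T}\mathrm{TV}(p_t,p_{t+1})$. Pinsker's inequality gives $\mathbb E_x\mathrm{TV}(p_t,p_{t+1})\le\frac12\sqrt{J_t}$. By Cauchy–Schwarz and Lemma 1,

$$\sum_{t<T}\sqrt{J_t}\le\Big(\sum_{t<T}(t+1)J_t\Big)^{1/2}\Big(\sum_{t<T}\frac1{t+1}\Big)^{1/2}\le\sqrt{2L(1+\ln T)}.$$

(b) We apply Lemma 2 to a tied problem with one context. The labels are $\{\pm1\}^m$, the true label is $(1,\dots,1)$, and $\phi_k(y)=2^{-k}C^{-1/2}y_k$. Under the model, the signs $y_k$ are independent. Their odds $z_k=\Pr(y_k=1)/\Pr(y_k=-1)$ start at one and follow

$$z_k\leftarrow z_k\exp\Big(\frac{4\eta_k}{1+z_k}\Big),\qquad\eta_k=\frac{\rho\,4^{-k}}{C(C-1)}.$$

Since $v\le e^v-1\le2v$ on $[0,1]$, we obtain $1+2\eta_kt\le z_k(t)\le1+8\eta_kt$.

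For $1\le j\le m$, let $t_j=\lceil1/\eta_j\rceil\le2/\eta_j\le2C^4/\rho$. At time $t_j$,

$$z_k\ge2\cdot4^{j-k}\ \ (k<j),\qquad z_j\le17,\qquad z_k\le5\ \ (k>j).$$

Let $G_k$ contain the labels whose first minus sign is in position $k$, and let $G_{m+1}$ contain only the true label. The bounds on the odds imply

$$\tilde p_{t_j}(G_j)\ge\frac56\cdot\frac1{18}>\frac1{22},\qquad \tilde p_{t_j}(G_k)\le\Big(\frac56\Big)^{|k-j|-1}. \tag{8}$$

Fix a data point and undo its label permutation. Two applications of Cauchy–Schwarz give

$$\frac1m\sum_{j=1}^m\sum_y\frac{\tilde p_{t_j}(y)^2}{q(y)}\ge\frac1{484\,m}\sum_{j=1}^m\frac1{q(G_j)}\ge\frac m{484}.$$

Averaging over data points proves the first claim.

For the second claim, note that $x$ determines its label: it is the only $z$ with $x_{k,z}>0$ for all $k$. The set $G_m$ consists of a single wrong label. Any of the stated mixtures gives it probability at most $1/C$, while the model at time $t_m$ gives it more than $1/22$. ∎

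For fixed $\rho$ and $2C^4/\rho\le T\le C^{O(1)}$, the worst case is thus $\Theta(\log C)$. The constant in (a) is small. For $C=217{,}240$, the largest label set of Bamler & Mandt (2020), the bound stays below $13$ for a billion steps. Appendix A.2 transfers the guarantee to stochastic training with small steps.

**Theorem 2.** *Every data set admits a generator with $A_t(q)=\Omega(\ln\ln C/\ln C)$ for all $t\ge0$. If $C$ is a power of two, there is a data set on which every generator has $A_t(q)=O(\ln\ln C/\ln C)$ for some $t\le2C^4/\rho$.*

*Proof.* The uniform generator has $A_t\ge1/(C+1)$, so for the first claim we may assume that $C$ is large. Let $n=\lceil12L/\ln L\rceil$, so that $3L/n\le\frac12\ln n$. Fix a horizon $T$. Divide $(0,L]$ into $n$ equal intervals, and group the times $t\le T$ by the interval that contains $\ell_t$. Let $q$ be the average of $p_s$ over the last times $s$ of the nonempty groups.

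Let $s$ be the last time in the group of $t$. Then $q\ge p_s/n$, and Eq. 5 gives $\mathbb E_x\mathrm{KL}(p_s\|p_t)\le\frac12\ln n$. Draw $x$ from the data and $y$ from $p_s$. The negative part of $\ln(p_s/p_t)$ is at most $p_t/p_s$, whose mean is one. Markov's inequality for the positive part therefore gives

$$\Pr(p_s>np_t)\le\frac{\frac12\ln n+1}{\ln n}\le\frac34.$$

Using $ab/(a+b)\ge\frac12\min(a,b)$, we find $A_t(q)\ge\Pr(p_s\le np_t)/(2n)\ge1/(8n)$. The generators on $\mathcal D$ form a compact set and each $A_t$ is continuous. A limit point as $T\to\infty$ thus works for all $t$.

For the second claim, take the data set of Theorem 1(b). At a fixed data point, write $q_k=q(G_k)$. By $ab/(a+b)\le\min(a,b)$ and Eq. 8, the signals at times $t_1,\dots,t_m$ sum to at most

$$\sum_{k=1}^{m+1}\sum_{j=1}^m\min\big\{(5/6)^{|k-j|-1},\,q_k\big\}=O\Big(\sum_{k=1}^{m+1}q_k\ln\frac e{q_k}\Big)=O(\ln m).$$

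Average over the data points and divide by $m$. ∎

**Several Generators.** To cover occasional updates, we allow $R$ generators and use the best of them at each step. The resulting variance factor is

$$V^*_R(\mathcal D)=\inf_{q_1,\dots,q_R}\ \sup_{t\ge0}\ \min_{1\le i\le R}V_t(q_i).$$

The case $R=1$ is a frozen generator.

**Theorem 3.** *For every data set and every $R\ge1$,*

$$V_R^*(\mathcal D)=O\Big(1+\frac{\ln^2C}R\Big),$$

*and each generator need only be used on one interval of time. If $C$ is a power of two, there is a data set with unit-norm features on which $V_R^*(\mathcal D)=\Omega(1+R^{-1}\ln^2C)$ for all $R$.*

*Proof of the upper bound.* Divide $(0,L]$ into $R$ intervals of length $\Delta=L/R$, and group the times by their loss. Each group is an interval of time. We show that one generator achieves $O(1+\Delta L)$ on a whole group.

First let $\nu$ be a finitely supported distribution on the group. The generator $q\propto(\mathbb E_{t\sim\nu}\,p_t^2)^{1/2}$ has $\mathbb E_{t\sim\nu}V_t(q)=\mathbb E_xZ(x)$, where

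$$Z(x)=\Big(\sum_y\big(\mathbb E_{t\sim\nu}\,p_t(y|x)^2\big)^{1/2}\Big)^2\le C.$$

The last inequality is Cauchy–Schwarz. Let $t(\omega)$ be a nondecreasing step function on $[0,1)$ with distribution $\nu$, and put $f_y(\omega)=\sqrt{p_{t(\omega)}(y|x)}$. For $a\in\{2,4\}$, define the norm $\|f\|_{(a)}=(\sum_y\|f_y\|_{L^a[0,1)}^2)^{1/2}$. Then

$$\|f\|_{(2)}=1,\qquad\|f\|_{(4)}^4=Z(x).$$

Let $f^{(k)}$ be obtained by averaging $f$ over the dyadic intervals of length $2^{-k}$. Put $\delta_k(x)=\|f^{(k+1)}-f^{(k)}\|_{(2)}$. By orthogonality, $\delta_k\le\|f-f^{(k)}\|_{(2)}\le1$.

The inequality $\sum_y(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ and Eq. 5 give

$$\mathbb E_x\sum_y\big(f_y(\omega)-f_y(\omega')\big)^2\le3\,|\ell_{t(\omega)}-\ell_{t(\omega')}|.$$

The variance of $f$ on an interval is half the mean squared distance between its values at two independent uniform points of that interval. Since $\ell_{t(\omega)}$ is monotone, its oscillations over disjoint intervals sum to at most $\Delta$. Hence

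$$\mathbb E_x\,\delta_k^2\le\tfrac32\,\Delta\,2^{-k}. \tag{9}$$

If a function is constant on dyadic intervals of length $2^{-k-1}$, its $L^4$ norm is at most $2^{(k+1)/4}$ times its $L^2$ norm. Also, $\|f^{(0)}\|_{(4)}\le1$ and $f^{(k)}\to f$ in $L^4$. With $k_0=\lceil2\log_2C\rceil$, the triangle inequality yields

$$Z^{1/4}\le1+2^{1/4}(X+Y),\qquad X=\sum_{k<k_0}2^{k/4}\delta_k,\qquad Y=\sum_{k\ge k_0}2^{k/4}\delta_k.$$

Let $B=\sum_{k<k_0}2^k\delta_k^2$. The $k$th term of $X$ is at most $\min\{2^{k/4},\sqrt B\,2^{-k/4}\}$. Summing the geometric series on either side of $2^k=B$ gives $X\le13B^{1/4}$. Thus $Z=O(1+B)$ when $Y\le1$, and $Z\le C\le CY^2$ otherwise.

By Eq. 9, $\mathbb E_xB\le\frac32\Delta k_0$. By Eq. 9 and Minkowski's inequality, $\mathbb E_xY^2=O(\Delta2^{-k_0/2})=O(\Delta/C)$. Altogether,

$$\mathbb E_xZ=O(1+\Delta L),$$

uniformly in $\nu$.

It remains to remove the dependence of $q$ on $\nu$. Mixing $q$ equally with the uniform distribution at most doubles every $V_t$. It also places $q$ in the compact convex set $\{q\ge1/(2C)\}$, on which each $V_t$ is continuous and convex. The minimax theorem now gives a single generator in this set that achieves the bound on any given finite subset of the group. By compactness, some generator achieves it on the whole group. ∎

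*Proof of the lower bound.* Since $V_t\ge1$, we may assume that $C$ is large, and it suffices to prove the bound $\Omega(L^2/R)$. We place the labels on a circle and move a bump of probability once around it. The width of the bump depends on the context.

For $0\le r<1$, consider the Poisson kernel and its scores,

$$P_r(\omega)=\frac{1-r^2}{|1-re^{\mathrm i\omega}|^2}=\sum_{k\in\mathbb Z}r^{|k|}e^{\mathrm ik\omega},\qquad S_r(\omega)=-2\ln|1-re^{\mathrm i\omega}|=\sum_{k\ne0}\frac{r^{|k|}}{|k|}e^{\mathrm ik\omega}.$$

Let $b=1-C^{-1/2}$ and $h=2\pi/C$. The context is the number $u=b\,U^{1/L}$, where $U$ is uniform on $[0,1]$. Its moments are

$$\mathbb E\,u^k=b^k\frac L{L+k}. \tag{10}$$

For labels $y\in\mathbb Z/C\mathbb Z$, set $s_0=0$ and $s_j(u,y)=S_{\sqrt u}\big((y-j)h\big)$ for $1\le j\le C$. The distributions $\pi_1,\dots,\pi_C$ are then all the cyclic shifts of one distribution. Let $\kappa(u)=\sum_y\pi_1(y|u)^2$. Appendix A.1 shows that

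$$\Lambda\le240L,\qquad C\kappa(u)\ge\frac1{2(1-u)},\qquad\mathbb E\,\frac1{1-u}\ge\frac{L^2}9. \tag{11}$$

The numbers $M_{ij}$ and $\mathbb E(1-u)^{-1}$ are expectations of finitely many continuous functions on $[0,b]$. By Carathéodory's theorem, we can preserve them while replacing the law of $u$ by a finitely supported one. Now apply Lemma 3, with $\lambda\ge1/1441$, and then Lemma 2.

Take any $R$ generators. One of them, say $q$, is the best at the times $t_j$ for all $j$ in a set $I$ with $|I|\ge C/R$. Fix a data point with context $u$ and undo its label permutation. The function $H(y)=\sum_{j\in I}\pi_j(y|u)^2$ satisfies $H\le\kappa(u)$ and $\sum_yH(y)=|I|\kappa(u)$. Thus $\sum_y\sqrt{H(y)}\ge|I|\sqrt{\kappa(u)}$. By $\tilde p_{t_j}\ge\pi_j/2$ and Cauchy–Schwarz,

$$\frac1{|I|}\sum_{j\in I}\sum_y\frac{\tilde p_{t_j}(y|u)^2}{q(y)}\ge\frac{\big(\sum_y\sqrt{H(y)}\big)^2}{4|I|}\ge\frac{|I|\kappa(u)}4\ge\frac1{8R(1-u)}. \tag{12}$$

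We average over the data points and drop the nonnegative contribution of the contexts added in Lemma 3. This gives

$$\max_{j\in I}V_{t_j}(q)\ge\frac\lambda2\cdot\frac1{8R}\cdot\frac{L^2}9.\qquad∎$$

The data set in this proof is large and badly conditioned, and the run is very long. A long run is necessary: by Theorem 1(a), forcing $\Omega(\ln^2C)$ on a frozen generator takes $\exp(\Omega(\ln^3C))$ steps.

**Higher Moments.** No polylogarithmic guarantee holds for any moment of the weights above the second. Fix $0<\gamma\le1$. In the construction above, $u\ge b^2$ has probability $1-b^L\ge C^{-1/2}$, and on this event $1-u\le2C^{-1/2}$. Hence $\mathbb E(1-u)^{-1-\gamma}=\Omega(C^{\gamma/2})$. Preserve this expectation too when applying Carathéodory's theorem. Then Eq. 12 with $R=1$ and Jensen's inequality show that every generator has

$$\sup_t\ \mathbb E_x\,\mathbb E_{y\sim q}\big[(p_t/q)^{2+\gamma}\big]=\Omega(C^{\gamma/2}).$$

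## 5 Related Work

**Choice of the Noise Distribution.** Bamler & Mandt (2020) optimize the generator at the minimum of the loss. Chehab et al. (2022) also work at the optimum and show that the data distribution generally does not minimize the asymptotic estimation error. The benefit of sampling from the current model is well known (Bengio & Senécal, 2008; Goodfellow, 2014; Blanc & Rendle, 2018). Our question is how well one generator can serve all iterates.

**Stale Negatives.** Zhan et al. (2021) argue that static hard negatives can fail as the model changes. Mehta et al. (2024) mix stale negatives with uniform ones. The closest guarantees that we know are those of Lindgren et al. (2021) and Monath et al. (2023). They cover nonlinear encoders, which we do not. They control staleness through parameter drift, so their bounds deteriorate with the number of steps since the last update. We are not aware of an earlier polylogarithmic guarantee for a generator that is never updated, or of a matching lower bound over all generators.

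**Length of Trajectories.** Gupta et al. (2021) bound the Euclidean length of gradient descent paths. Their bound for general convex losses is exponential in the dimension, and their bound for quadratics is the square root of the log condition number. Benhaim et al. (2026, Lemma C.8) bound the total variation of the softmax along gradient flow in the particular model that they study. Štefankovič et al. (2009) obtain short cooling schedules along one-parameter exponential families. Theorem 1(a) is a path length argument in the same spirit. The upper bound of Theorem 3 uses no path length.

**Borrowed Techniques.** The generator in Theorem 1(a) is the normalized maximum likelihood distribution of Shtarkov (1987). Mixing with a safe distribution is defensive importance sampling (Hesterberg, 1995). Eq. 7 is the Pythagorean identity for exponential families (Csiszár, 1975). Separating time scales by geometrically decreasing curvatures is a familiar device in lower bounds for gradient descent. The dyadic decomposition in Theorem 3 and Step 1 of Lemma 3 are modeled, respectively, on the Rademacher–Menshov inequality and on Schur's extension of a family of functions to an orthogonal system (see Kashin & Saakyan, 1989).

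## 6 Conclusions

We determined how much can be gained by unfreezing the generator along gradient descent for linear softmax regression. Against the best frozen generator, the worst-case gain in the variance factor is $\Theta(\log^2C)$ over the whole trajectory, and $\Theta(\log C)$ over sufficiently long polynomial runs. The choice of frozen generator can matter much more: the data distribution, which is optimal at the end point, can lose a factor of order $C$ on the way there.

Our results concern gradient estimates along the softmax trajectory. They do not bound the running time of logistic negative sampling with Adagrad, whose own trajectory depends on the generator. The lower bounds apply to every generator architecture. Whether a cheaply fitted generator can attain the upper bounds remains open.

## Appendix

### A.1 Details of the Proof of Theorem 3

We prove the three estimates in Eq. 11 for large $C$.

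**From the Labels to the Circle.** Let $r=\sqrt u$, so that $r\le\exp(-\frac12C^{-1/2})$. Take two Fourier series whose $k$th coefficients have modulus at most $r^{|k|}$. The average of their product over the points $yh$ differs from its average over the circle by at most

$$\sum_{k+l\in C\mathbb Z\setminus\{0\}}r^{|k|+|l|}\le r^{C/2}\Big(\sum_{k\in\mathbb Z}r^{|k|/2}\Big)^2=O\big(Ce^{-\sqrt C/4}\big).$$

We apply this to $P_r\cdot1$, to $P_r^2$, and to $P_r(\omega-jh)S_r(\omega-ih)$. Their circle averages are $1$, $(1+u)/(1-u)$, and $S_u((j-i)h)$, all of which are $O(\sqrt C)$. Since $\pi_j(y|u)\propto P_r((y-j)h)$, we obtain, uniformly in $u$ and $1\le i,j\le C$,

$$C\kappa(u)=\frac{1+u}{1-u}+O(C^{-3}),\qquad\langle s_i,\pi_j\rangle=F\big((j-i)h\big)+O(C^{-3}), \tag{A1}$$

where $F=\mathbb E\,S_u$. This proves the second estimate in Eq. 11.

**Bound on $\Lambda$.** The law of $u$ was chosen so that Eq. 10 gives $k\,\mathbb Eu^k=L(b^k-\mathbb Eu^k)$. Differentiating the Fourier series of $F$ twice therefore yields

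$$F''=L\,(\mathbb E\,P_u-P_b).$$

Poisson kernels are nonnegative and integrate to $2\pi$. Hence $\int_0^{2\pi}|F''|\le4\pi L$. Since $F$ is even, $F'(0)=0$, and thus $|F'|\le4\pi L$.

For $2\le i<j$, put $d=j-i$. By Eq. A1,

$$M_{ij}=2F(dh)-F((d-1)h)-F((d+1)h)+O(C^{-3}).$$

The main term has modulus at most $h\int_{(d-1)h}^{(d+1)h}|F''|$. Summing over $d$ gives at most $8\pi hL$. Summing over $i$ then gives at most $16\pi^2L$.

For $i=1$, we have $M_{1j}=F((j-1)h)-F((j-2)h)+O(C^{-3})$. The moduli of these main terms sum to at most $\int_0^{2\pi}|F'|\le8\pi^2L$. Altogether,

$$\Lambda\le24\pi^2L+O(C^{-1})\le240L.$$

**Sum over Scales.** For $k\le\sqrt C$, we have $b^k\ge\frac14$. By Eq. 10,

$$\mathbb E\,\frac1{1-u}=\sum_{k\ge0}\frac{b^kL}{L+k}\ge\frac L4\ln\frac{\sqrt C}L=\frac L4\Big(\frac L2-\ln L\Big)\ge\frac{L^2}9.$$

This completes the proof of Eq. 11. ∎

### A.2 Stochastic Training with a Frozen Generator

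The variance guarantees also hold along the run that the generator itself produces, provided that the step size is small.

**Proposition 1.** *Suppose that $V_t(q)\le V$ for all $t\le T$. Let $\hat\theta_t$ be the iterates of stochastic gradient descent from zero with step size $\rho$, using one independent sample of Eq. 3 per step, evaluated at $\hat\theta_t$. With probability at least $1-56\rho^2TV$, for all $t\le T$ we have $\|\hat\theta_t-\theta_t\|\le1$, and the variance factor at $\hat\theta_t$ is at most $e^4V$.*

*Proof.* Let $D_t=\|\hat\theta_t-\theta_t\|$, and let $\tau$ be the first time with $D_\tau>1$. For $t<\tau$ and $t\le T$, corresponding scores differ by at most one, so $p_{\hat\theta_t}\le e^2p_t$. The variance factor is then at most $e^4V$, and the conditional second moment of $\hat g$ is at most $e^4V+1\le56V$.

The estimator is unbiased and the exact gradient step is nonexpansive. Hence, on $\{t<\tau\}$,

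$$\mathbb E[D_{t+1}^2\mid\text{past}]\le D_t^2+56\rho^2V.$$

Summing gives $\Pr(\tau\le T)\le\mathbb E\,D_{\min(\tau,T)}^2\le56\rho^2TV$. ∎
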